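\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic}

\newcommand{\game}{\texttt{RST-Game}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Stable Redistribution of Matchmaking Revenue with Single-Minded Searchers: A Tight Welfare Bound and a Superpolynomial Barrier for the Shapley Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an order flow auction, a matchmaker sells private transactions to searchers and returns the revenue to the transaction creators. Rasheed, Desai, Chaurasia and Gujar proposed dividing it by the Shapley value of the \game, in which a coalition is worth what the auction would raise from its transactions alone. We call a division \emph{stable} if no coalition receives less than its worth, and we ask what stability costs when the auction itself may be redesigned. We consider $n$ transactions, single-minded searchers, and randomized auctions that are truthful in expectation and do not subsidize searchers. Worth is expected revenue.

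The best welfare ratio of a stable mechanism is $\Theta(\sqrt n)$. The upper bound is attained in polynomial time, and the lower bound holds for any running time. If the Shapley value itself must be stable, every auction has ratio $n^{\Omega(\log n)}$ when the number of searchers is unrestricted, and $\Omega(n/\log n)$ already with $O(n^3)$ searchers. Computing the Shapley value is not the obstacle. Given a bound on the number of searchers and one public random sample, we construct, with high probability, an $O(\sqrt n)$-approximate auction whose Shapley values are nonnegative and exactly computable in polynomial time. For bundles of bounded size, either stability or such Shapley values can be had at a constant ratio. A stable Shapley value costs $\Omega(\sqrt n)$ even for bundles of size three.
\end{abstract}

\section{Introduction}

Whoever chooses the contents and order of a block can profit from that choice. This profit is known as \emph{maximal extractable value} (MEV)~\cite{daian}. \emph{Searchers} find it by combining users' transactions into bundles, and they pay for access to transactions that are not yet public. A \emph{matchmaker} auctions this access and passes the proceeds to the \emph{transaction creators}. Since a bundle may need transactions of several creators, it is not evident who should receive what.

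Rasheed, Desai, Chaurasia and Gujar~\cite{rst} formalized the problem as a cooperative game, the \game. Its players are the $n$ transactions, and a coalition is worth the revenue that the auction would raise if no other transactions were offered. They propose paying each creator its Shapley value. For single-minded searchers they use the greedy auction ICA-SM~\cite{los}, whose welfare is within a factor $\sqrt n$ of optimal. They conjecture that the resulting Shapley value is hard to compute, estimate it by sampling, and leave open what can be guaranteed to the creators.

One guarantee is basic to a shared auction. A wallet provider controls the transactions of many creators and can withdraw them. It should not earn more by running the same auction on its own. In other words, the rebates should lie in the \emph{core} of the \game, and we then call them \emph{stable}. The proposal of~\cite{rst} is not stable, and its rebates can be negative (Section~\ref{sec:match}). However, the \game\ is produced by the auction, and the matchmaker chooses the auction. We therefore ask which guarantees can be obtained from \emph{some} truthful auction, and at what loss of welfare.

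\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Requirement on the rebates & Arbitrary bundles & Size at most $d$, fixed $d\ge3$\\
\midrule
Stable & $\Theta(\sqrt n)$ & $O(1)$\\
Shapley, nonnegative, computed exactly & $O(\sqrt n)^{\,*}$ & $O(1)$\\
Shapley and stable & $n^{\Omega(\log n)}$ & $\Omega\big(n^{1-1/(d-1)}\big)$\\
\bottomrule
\end{tabular}
\caption{Welfare ratios for single-minded searchers. Upper bounds are attained in polynomial time. Lower bounds are unconditional. $^*$With a known bound on the number of searchers, and with high probability over a public sample drawn once.}
\end{table}

\noindent\textbf{Contributions.} (i) We give a stable polynomial-time mechanism with ratio $O(\sqrt n)$ and show that every stable mechanism has ratio $\Omega(\sqrt n)$ (Theorems~\ref{thm:stable} and~\ref{thm:plane}). Approximating welfare within $n^{1/2-\epsilon}$ is NP-hard anyway~\cite{los,zuck}, so stability does not change the best exponent available in polynomial time. (ii) We show that no truthful auction with a ratio polynomial in $n$ has a stable Shapley value, even if coalitions need only a constant fraction of their worth (Theorem~\ref{thm:main}). This uses superpolynomially many searchers, as it must: a free lottery among $m$ searchers has ratio $m$ and no revenue to divide. With $O(n^3)$ searchers we prove a bound of $\Omega(n/\log n)$ for exact stability (Theorem~\ref{thm:sunflower}). (iii) We show that the computational difficulty raised in~\cite{rst} can be removed by changing the auction, using a public sample (Theorem~\ref{thm:exact}). (iv) For bounded bundles we give constant-ratio auctions that need no sample and are truthful for every outcome of their coins (Theorem~\ref{thm:bounded}).

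Throughout, auctions may be randomized, they do not subsidize searchers, and worth is expected revenue. As in the \game, a coalition that leaves runs the same auction, with the same parameters. We do not model fake transactions or shill bids.

\section{Related Work}

\textbf{MEV redistribution.} Mazorra and Della Penna~\cite{mazorra} study rebates given an oracle for MEV and show that Shapley rebates are not Sybil-proof. The Shapley value has since been used to attribute arbitrage to transactions~\cite{seoev} and to benchmark searcher rewards~\cite{sarenche}. Mamageishvili et al.~\cite{mamageishvili} study the core of a game among searchers and a validator. In these works a coalition is valued by the MEV it generates. In the \game\ its value depends on the auction.

\noindent\textbf{Cores of auctions.} Core-selecting~\cite{day} and core-competitive~\cite{gkp} auctions concern coalitions of bidders with one seller. Closer to our question, Chun and La~\cite{chun} show that spectrum sellers who pool their goods in a Bayesian revenue-maximizing auction have a nonempty core. Our setting has no prior and asks for welfare. Sufficient conditions for the Shapley value to lie in the core appear in~\cite{sprumont,inarra}. We know of no earlier bound on the welfare that a truthful auction must lose for its revenue game to have this property.

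\noindent\textbf{Revenue monotonicity.} Stability implies that revenue never falls when transactions are added. VCG revenue is not monotone in bids or in goods~\cite{ausubel,hartline,muto}. Rastegari, Condon and Leyton-Brown~\cite{rcl11} extend this failure to deterministic auctions with weakly maximal allocations, and avoid it by randomization, without a nontrivial welfare ratio~\cite{rcl09}. Goel, Hajiaghayi and Khani~\cite{ghk} give a monotone $3$-approximation for identical items. We borrow their idea of thinning the winners at random to meet a revenue target exactly.

\noindent\textbf{Techniques.} Dual prices as core allocations are due to Owen~\cite{owen}, and the potential of a game to Hart and Mas-Colell~\cite{hmc}. Truthful scaling and rounding of linear programs goes back to Archer et al.~\cite{aptt} and Lavi and Swamy~\cite{lavi}. Lemma~\ref{lem:curve} is Myerson's payment identity~\cite{myerson} solved for the allocation. Lemma~\ref{lem:forced} is a virtual-value calculation of the kind used for money burning~\cite{hr}.

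\section{Preliminaries}

\subsection{Auctions with Single-Minded Searchers}
Fix a set $\T$ of $n\ge2$ transactions and a bound $d\le n$ on bundle size. Unless stated otherwise, $d=n$. Searcher $i$ bids $(B_i,b_i)$, where $B_i\subseteq\T$, $1\le|B_i|\le d$ and $b_i>0$. Both bundle and value are private. A \emph{profile} is any finite set of bids from distinct searchers, and $m$ denotes their number.

An \emph{auction} maps each profile to random payments and a random set of winners with disjoint bundles. Let $x_i$ be the probability that $i$ wins and $p_i$ its expected payment.

\begin{definition}
An auction is \emph{truthful} if $0\le p_i\le b_ix_i$ always holds and, for all bids of the others, every type $(B,v)$ and every report $(B',b)$,
\[
v\,x_i(B,v)-p_i(B,v)\ \ge\ v\,\mathbf 1[B\subseteq B']\,x_i(B',b)-p_i(B',b).
\]
It has \emph{ratio} $\alpha\ge1$ if $\sum_ib_ix_i\ge\OPT/\alpha$ on every profile, where $\OPT$ is the largest total bid of searchers with disjoint bundles.
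\end{definition}

We measure time in arithmetic operations and allow uniform random numbers from $[0,1]$. All our linear programs have $0/1$ matrices, so they are solvable in strongly polynomial time~\cite{tardos}. Optimal solutions are selected by a fixed deterministic rule.

\subsection{Matchmaking and Stability}\label{sec:match}
Fix an auction and a profile. The \emph{subprofile} of $T\subseteq\T$ consists of the bids with $B_i\subseteq T$. In the \game, $\nu(T)$ is the expected revenue on this subprofile.

\begin{definition}
A \emph{matchmaking mechanism} is an auction together with rebates $(r_t)_{t\in\T}$, for each profile, that sum to $\nu(\T)$. It is \emph{$\beta$-stable}, for $\beta\ge1$, if on every profile
\[
\sum_{t\in S}r_t\ \ge\ \nu(S)/\beta\qquad\text{for all }S\subseteq\T.
\]
It is \emph{stable} if it is $1$-stable.
\end{definition}

Such rebates are nonnegative. When $\nu(\T)>0$, they are paid by giving $t$ the fraction $\Gamma_t=r_t/\nu(\T)$ of the realized revenue.

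For example, take the bids $(\{1,2\},1)$, $(\{1,3\},2)$ and $(\{2,4\},2)$. Under both ICA-SM and VCG, $\nu(\{1,2,3\})=\nu(\{1,2,4\})=1$, and every other coalition, including $\T$, is worth zero. No rebates are stable, and transactions $3$ and $4$ have Shapley value $-1/6$.

\subsection{Shapley Value and Potential}
Let $\varphi_t(T)$ be the Shapley value of $t$ in the game restricted to $T$. Hart and Mas-Colell~\cite{hmc} proved that there is exactly one function $P$, the \emph{potential}, with $P(\emptyset)=0$ and
\begin{equation}\label{eq:pot}
\nu(T)=\sum_{t\in T}\big(P(T)-P(T\setminus t)\big)\qquad\text{for all }T,
\end{equation}
and that $\varphi_t(T)=P(T)-P(T\setminus t)$. They also showed that $P(T)=\sum_{\emptyset\ne S\subseteq T}\Delta_S/|S|$, where the dividends $\Delta_S$ are defined by $\nu(T)=\sum_{S\subseteq T}\Delta_S$.

Let $R_q$ contain each transaction independently with probability $q$. Then $\E\,\nu(T\cap R_q)=\sum_{S\subseteq T}\Delta_Sq^{|S|}$, and so
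\begin{equation}\label{eq:sum}
P(T)=\int_0^1\E\,\nu(T\cap R_q)\,\frac{dq}{q}=\sum_{\emptyset\ne R\subseteq\T}\frac{\nu(T\cap R)}{|R|\binom n{|R|}}.
\end{equation}
In particular, $P(T)$ depends only on the subprofile of $T$, and it is zero if $T$ contains no bundle of the profile.

The subprofile of $T$ is itself a profile, in whose game the transactions outside $T$ are null players. So if the Shapley rebates $r_t=\varphi_t(\T)$ of an auction are $\beta$-stable, then
\begin{equation}\label{eq:core}
\sum_{t\in S}\varphi_t(T)\ \ge\ \nu(S)/\beta\qquad\text{for all }S\subseteq T\subseteq\T.
\end{equation}
In that case all $\varphi_t(T)$ are nonnegative, and $P$ is monotone.

\section{Our Approach}

Our upper bounds first choose a game and then build an auction that raises exactly its values. Our lower bounds use the fact that a good welfare ratio forces some revenue, which stability then amplifies. One lemma serves each direction.

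\subsection{Prescribed Payments and Forced Revenue}

\begin{lemma}\label{lem:curve}
Fix the bids of all searchers but one. Let $p(B,b)\ge0$ be nondecreasing in $b$, and let $f(B)\ge0$. Suppose that
\[
J(B,b)=f(B)+\int_0^b\frac{p(B,s)}{s^2}\,ds
\]
is finite and does not increase when $B$ is enlarged. If the searcher pays $p(B,b)$ in expectation and wins with probability $p(B,b)/b+J(B,b)$, then the truthfulness conditions hold for it.
\end{lemma}
\begin{proof}
The bounds on the payment are immediate. Type $(B,v)$ gets utility $vJ(B,v)\ge0$ from the truth. A report $(B',b)$ with $B'\not\supseteq B$ gives at most zero. If $B'\supseteq B$, it gives
\[
v\Big(J(B',b)+p(B',b)\big(\tfrac1b-\tfrac1v\big)\Big)\le vJ(B',v)\le vJ(B,v).
\]
The first inequality holds for both $b<v$ and $b>v$ because $p(B',\cdot)$ is nondecreasing.
\end{proof}

\begin{lemma}\label{lem:forced}
Consider a truthful auction with ratio $\alpha$, and a family $\mathcal B$ of pairwise intersecting bundles of equal size. There is a profile of at most $576\alpha^2|\mathcal B|$ bids, all on bundles of $\mathcal B$, such that $\nu(B)\ge1$ for every $B\in\mathcal B$ and $\nu(\T)<24\alpha$.
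\end{lemma}
\begin{proof}
Let $\bar v$ be the power of two in $[12\alpha,24\alpha)$. Give each $B\in\mathcal B$ its own group of $\bar v^2$ searchers, and consider one group bidding alone. Draw its values independently from $\{1,2,4,\dots,\bar v\}$ with $\Pr[v\ge2^j]=4^{-j}$. Some value equals $\bar v$ with probability at least $1/2$, so the expected welfare is at least $\bar v/(2\alpha)\ge6$.

Fix a searcher and the other values. Let $x^j$ and $p^j$ be its winning probability and payment at value $2^j$, and put $\delta_j=x^j-x^{j-1}$. Truthfulness gives $\delta_j\ge0$, $p^0\ge0$ and $p^j-p^{j-1}\ge2^{j-1}\delta_j$. Hence $\E p\ge\frac12\sum_{j\ge1}2^{-j}\delta_j$. Since $\E\big[v\,\mathbf 1[v\ge2^j]\big]\le2^{1-j}$,
\[
\E[vx]\le2x^0+2\sum_{j\ge1}2^{-j}\delta_j\le2\,\E x+4\,\E p.
\]
At most one searcher wins, so summing over the group gives $6\le2+4\,\E[\text{revenue}]$. Thus some choice of values has revenue at least $1$.

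Fix such a choice for every group and combine the groups. The subprofile of $B$ is its own group, so $\nu(B)\ge1$. The whole profile admits only one winner, so $\nu(\T)\le\bar v$.
\end{proof}

\subsection{Stable Matchmaking}

Put $\rho=\lceil\sqrt n\rceil$, $c=1/(20\rho)$ and $\theta_i=|B_i|/\rho$. The \emph{leader} is the searcher with the highest bid, with ties broken by a fixed order of the searchers. The others form the set $\mathcal F$ of \emph{followers}. Let
\[
Z=\Big\{z\in\mathbb R_{\ge0}^{\mathcal F}:\ \sum_{i:\,t\in B_i}z_i\le1\ \text{ for all }t\Big\},\qquad W=\max_{z\in Z}\sum_{i\in\mathcal F}b_iz_i.
\]
We will raise exactly $cW$. To divide this amount among the searchers, we use the following program, where $h$ is the leader's bid:
\begin{equation}\label{eq:prog}
M(h)=\max\Big\{\sum_{i\in\mathcal F}(b_i-h\theta_i)a_i+h\ln(1-\sigma):\ 0\le\sigma<1,\ a\in\sigma Z\Big\}.
\end{equation}
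To solve it, let $z$ attain $L=\max_{z\in Z}\sum_i(b_i-h\theta_i)z_i$. Take $\sigma=1-h/L$ if $L>h$ and $\sigma=0$ otherwise, and set $a=\sigma z$. Write $V(h)=\sum_ib_ia_i$.

\begin{algorithm}[h]
\caption{Stable matchmaking}\label{alg:stable}
\begin{algorithmic}[1]
\STATE If there is only one bid, serve it for free and stop.
\STATE Solve \eqref{eq:prog}. Set $p_i=c\,b_ia_i$ for each follower, and $p_i=c\,(W-V(h))$ for the leader.
\STATE Let $x_i$ be given by Lemma~\ref{lem:curve} with $f=0$. Draw winners and payments as in Step 3 below.
\STATE Find $y\ge0$ minimizing $\sum_ty_t$ subject to $\sum_{t\in B_i}y_t\ge b_i$ for all $i\in\mathcal F$. Set $r_t=c\,y_t$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:stable}
Algorithm~\ref{alg:stable} is truthful and stable, has ratio $40\lceil\sqrt n\rceil$, and runs in polynomial time. Losers pay nothing and winners pay at most their bids.
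\end{theorem}
\begin{proof}
The case of one bid is immediate. Fix a searcher $i$, and let $g$ be the highest of the other bids. Write $p(B,s)$ for its payment when it bids $(B,s)$. It is a follower for $s<g$ and the leader for $s>g$. At $s=g$ the tie-breaking order decides.

\emph{Step 1: Truthfulness.} While $i$ is a follower, $h=g$. The optimum of \eqref{eq:prog} is convex in $s$, with subgradient $a_i(B,s)$. So $a_i$ is nondecreasing in $s$, and it vanishes for $s<g\theta_i$. Also $L\le ng$, so $a_i\le\sigma\le1-1/n$ and
\begin{equation}\label{eq:below}
p(B,s)\le cg\,(1-1/n)\qquad\text{while $i$ is a follower.}
\end{equation}

While $i$ is the leader, $h=s$, its payment does not depend on $B$, and $g\le W\le ng$. The objective in \eqref{eq:prog} has the form $V-sC$, where $C=\sum_j\theta_ja_j-\ln(1-\sigma)\ge0$. Comparing the optimal solutions at $s<s'$ gives $C\ge C'$ and $V(s)-V(s')\ge s(C-C')\ge0$. So the payment is nondecreasing. If $\sigma>0$, then $L\le\sum_jb_jz_j$ gives
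\[
V(s)=(1-s/L)\sum_jb_jz_j\le W-s.
\]
If $\sigma=0$, then $V(s)=0$. Therefore
\begin{equation}\label{eq:above}
p(B,s)\ge c\min\{W,s\}\ge cg\qquad\text{while $i$ is the leader.}
\end{equation}
Thus $p(B,\cdot)$ is nondecreasing everywhere.

For $s\le g$, the integral $A(B,s)=\int_0^sa_i(B,u)\,du$ equals the optimum of \eqref{eq:prog} with follower $i$ minus the optimum without it. Enlarging $B$ shrinks the feasible set and lowers the objective, so it cannot increase $A$. For $b\le g$, integration by parts gives
\[
J(B,b)=c\int_0^b\frac{a_i(B,s)}s\,ds=c\Big(\frac{A(B,b)}b+\int_0^b\frac{A(B,s)}{s^2}\,ds\Big).
\]
For $b>g$, the remaining part of $J$ does not depend on $B$. So Lemma~\ref{lem:curve} applies.

\emph{Step 2: The winning probabilities are small.} A follower has $a_i(B,s)=0$ for $s<g\theta_i$ and bids at most $g$. Hence
\[
x_i\le c\,a_i\big(1+\ln(1/\theta_i)\big)\ \text{ if }\theta_i\le1,\qquad x_i=0\ \text{ if }\theta_i>1.
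\]
For the leader, monotonicity of $p$ gives $x_i\le\int_0^\infty p(B,s)s^{-2}ds$. The range $s<g$ contributes at most $c\ln\rho$. The function $M$ is convex, lies in $[0,W]$, and satisfies $V=M-sM'$ almost everywhere. So
\[
\int_g^\infty\frac{W-V(s)}{s^2}\,ds=\frac{W-M(g)}g.
\]
Take $\sigma=1-1/n$ and $a=\sigma z^*$ in \eqref{eq:prog}, where $z^*$ attains $W$. Since $\sum_j\theta_jz_j^*\le n/\rho\le\rho$, we get $W-M(g)\le W/n+g\rho+g\ln n$. Hence the leader has
\[
x_i\le c\,(1+\rho+3\ln\rho)\le3c\rho.
\]

Order the searchers with the leader first and the followers by decreasing bundle size. Let $N(i)$ be the set of earlier searchers whose bundles meet $B_i$. If $\theta_i\le1$, the followers in $N(i)$ have total probability at most
\[
c\,|B_i|\big(1+\ln(1/\theta_i)\big)=c\rho\,\theta_i\big(1+\ln(1/\theta_i)\big)\le c\rho.
\]
If $\theta_i>1$, their total is zero. So for every $i$,
\begin{equation}\label{eq:load}
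x_i\le\tfrac15\qquad\text{and}\qquad\sum_{j\in N(i)}x_j\le4c\rho=\tfrac15.
\end{equation}

\emph{Step 3: The lottery.} This step needs \eqref{eq:load} only with $9/40$ in place of $1/5$. The substitution $u=1/s$ turns the integral in $J$ into $\int_{1/b_i}^\infty p(B_i,1/u)\,du$. The integrand is nonincreasing, at most $ng$, and zero for $u>\rho/g$. Replace the integral by its Riemann sum on a grid of mesh $1/(40mng)$ with a uniformly random shift. This takes $O(mn\rho)$ linear programs and gives a number $X_i$ with
\[
\E X_i=x_i,\qquad p_i/b_i\le X_i\le x_i+1/(40m).
\]
Thus $X_i\le1/4$ and $\sum_{j\in N(i)}X_j\le1/4$.

Mark each $i$ independently with probability $2X_i$. No member of $N(i)$ is marked with probability $\pi_i=\prod_{j\in N(i)}(1-2X_j)\ge1/2$. If this happens and $i$ is marked, let $i$ win with probability $1/(2\pi_i)$. A winner pays $p_i/X_i\le b_i$. The winners have disjoint bundles. Given the estimates, $i$ wins with probability $X_i$. So overall it wins with probability $x_i$ and pays $p_i$ in expectation.

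\emph{Step 4: Welfare and stability.} Welfare is at least the revenue $cW$. By \eqref{eq:above}, the leader wins with probability at least $cg/h+\int_g^hcg\,s^{-2}ds=c$, so welfare is also at least $ch$. Since $\OPT\le W+h$, the ratio is $2/c$.

By duality, $\sum_tr_t=cW=\nu(\T)$. Every follower in the subprofile of $S$ is a follower in the whole profile. So $y$ restricted to $S$ is feasible for the dual program of that subprofile, and $\nu(S)\le c\sum_{t\in S}y_t$.
\end{proof}

\begin{theorem}\label{thm:plane}
Every truthful $\beta$-stable mechanism with ratio $\alpha$ satisfies $\alpha\beta\ge\min\{d,\sqrt n\}/96$.
\end{theorem}
\begin{proof}
We may assume $\min\{d,\sqrt n\}\ge4$. Let $q$ be the largest power of two not exceeding $\min\{d,\sqrt n\}/2$. The projective plane of order $q$ has $q^2+q+1\le n$ points and as many lines. Each line has $q+1\le d$ points, each point lies on $q+1$ lines, and any two lines meet. Apply Lemma~\ref{lem:forced} to the lines. Rebates are nonnegative, so adding the stability constraints of all lines gives $(q+1)\,\nu(\T)\ge(q^2+q+1)/\beta$. Hence $24\alpha\beta>q>\min\{d,\sqrt n\}/4$.
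\end{proof}

\subsection{The Cost of a Stable Shapley Value}

We begin with bundles that share one transaction and are otherwise disjoint. The Shapley value gives little to the shared transaction. So it can be stable only if revenue grows almost linearly in the number of bundles, although only one bundle can be sold.

\begin{theorem}\label{thm:sunflower}
Let $3\le d\le n$. If the Shapley rebates of a truthful auction with ratio $\alpha$ are stable, then
\[
\alpha\ge\frac1{60}\Big\lfloor\frac{n-1}{d-1}\Big\rfloor^{1-1/(d-1)}.
\]
This holds even if the hypotheses are required only on profiles of at most $576n^3$ bids. In particular, $\alpha=\Omega(\sqrt n)$ for $d=3$, and $\alpha=\Omega(n/\log n)$ for arbitrary bundles.
\end{theorem}
\begin{proof}
We may assume $\alpha\le n$. Put $D=d-1$ and $k=\lfloor(n-1)/D\rfloor$. Take a central transaction and $k$ disjoint blocks of $D$ further transactions. Apply Lemma~\ref{lem:forced} to the bundles consisting of the center and one block.

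Let $T$ consist of the center and $i$ uniformly random blocks. Put $F(i)=\E P(T)$ and $\delta_i=F(i)-F(i-1)$. Then $F(0)=0$. For a bundle $B$, equation \eqref{eq:pot} gives $P(B)=\nu(B)/d$, so $\delta_1\ge1/d$.

Removing the center destroys all bundles, so its Shapley value in $T$ is $P(T)$. Removing any other transaction has the same effect on $P$ as removing its block. So a uniformly random block of $T$ receives $D\delta_i$ in expectation. For $i\ge2$, let $S$ be $T$ minus a random block. Taking expectations in \eqref{eq:core} gives
\[
F(i)+D(i-1)\delta_i\ \ge\ F(i-1)+D(i-1)\delta_{i-1}.
\]
Therefore $\delta_i\ge\delta_{i-1}\big(1+\frac1{D(i-1)}\big)^{-1}$, and $\delta_k\ge(ek)^{-1/D}/d$. It follows that
\[
24\alpha>\nu(\T)\ge Dk\delta_k\ge0.4\,k^{1-1/D}.
\]
For arbitrary bundles, use $D=\lceil\log_2n\rceil$.
\end{proof}

To pass the linear bound, we repeat this growth many times in one profile. Every bundle uses a block from each of several parts, and the block sizes decrease geometrically. We first multiply the potential using the largest blocks. We then add many substitutes for their transactions. Either this multiplies the potential by itself, or these transactions receive so little that the next part can take over.

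\begin{theorem}\label{thm:main}
Let $\beta\ge1$ be an integer, and put
\[
k=\lfloor n^{1/4}\rfloor,\qquad\ell=\Big\lfloor\frac{\ln\min\{d,k\}}{\ln(100\beta^2)}\Big\rfloor.
\]
If the Shapley rebates of a truthful auction with ratio $\alpha$ are $\beta$-stable, for any number of searchers, then
\[
\alpha\ge\tfrac1{24}\,k^{\ell/4-1}.
\]
In particular, for arbitrary bundles, constant $\beta$ forces $\alpha=n^{\Omega(\log n)}$, and $\alpha=n^{O(1)}$ forces $\beta=n^{\Omega(1)}$.
\end{theorem}
\begin{proof}
We may assume $\ell\ge4$. Then $k^{1/4}\ge10\beta$.

\emph{The construction.} Set $K_\ell=1$, and for $j=\ell,\dots,1$ set
\[
D_j=20\beta^2(K_j+\ell),\qquad K_{j-1}=K_j+D_j.
\]
Then $K_0+\ell=(20\beta^2+1)^\ell(\ell+1)\le(42\beta^2)^\ell\le\min\{d,k\}$.

Take a central transaction and $\ell$ disjoint \emph{parts}. Part $j$ consists of $k$ \emph{blocks}, each block consists of $D_j$ \emph{slots}, and each slot holds $k^2$ transactions. This uses $1+k^3(K_0-1)\le n$ transactions. A \emph{thin block} is a set with exactly one transaction from each slot of some block. A bundle consists of the center and one thin block from each part, so it has size $K_0$. Apply Lemma~\ref{lem:forced} to all these bundles, and let $P$ be the potential of the resulting game.

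For $1\le j\le\ell$, $0\le i\le k$ and $0\le q\le1$, let the random set $T_j(i,q)$ consist of the center and the following independent pieces:
\begin{itemize}
\item each transaction of parts $1,\dots,j-1$, independently with probability $q$;
\item in part $j$, a uniformly random thin block in each of $i$ distinct, uniformly random blocks;
\item one uniformly random thin block in each later part.
\end{itemize}
Put $F_j(i,q)=\E P(T_j(i,q))$. This is a polynomial in $q$, and it is zero for $i=0$. It is nondecreasing in $i$ and $q$, because $P$ is monotone. Let $q_j=k^{(j-\ell)/\ell}$ for $0\le j\le\ell$. We will prove
\begin{align}
F_j(k,q_j)&\ge\frac{\sqrt k}{5\beta}\,F_j(1,q_{j-1})&&(1\le j\le\ell),\label{eq:grow}\\
F_{j+1}(1,q_j)&\ge\tfrac12\,F_j(k,q_j)&&(1\le j<\ell).\label{eq:next}
\end{align}
These imply the theorem. The set $T_1(1,q_0)$ is a bundle, so $F_1(1,q_0)\ge1/K_0\ge1/k$. The center has Shapley value $P(\T)$, and all Shapley values are nonnegative. Hence
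\[
24\alpha>\nu(\T)\ge P(\T)\ge F_\ell(k,1)\ge\Big(\frac{\sqrt k}{10\beta}\Big)^{\ell}\frac1k\ge k^{\ell/4-1}.
\]

\emph{The stability constraint.} Fix $j$ and write $F=F_j$. For $i\ge1$, the Shapley values in $T=T_j(i,q)$ are as follows.
\begin{enumerate}
\item The center and the later parts contribute $K_j$ transactions. Each lies in every bundle inside $T$, so each receives $P(T)$.
\item Removing a transaction of part $j$ has the same effect on $P$ as removing its thin block. So a uniformly random one of the $i$ thin blocks receives $D_j\big(F(i,q)-F(i-1,q)\big)$ in expectation.
\item The earlier parts receive $q\,\partial_qF(i,q)$ in expectation. This follows from the identity $q\frac d{dq}\E\,\Phi(R)=\E\sum_{t\in R}\big(\Phi(R)-\Phi(R\setminus t)\big)$, which holds for any set function $\Phi$ when $R$ contains each element independently with probability $q$.
\end{enumerate}
Let $1\le i\le i'\le k$ and $T=T_j(i',q)$. Form $S$ from $T$ by keeping a uniformly random $i$ of the thin blocks in part $j$, and everything outside that part. Then $S$ is distributed as $T_j(i,q)$. Also, $\nu(S)$ is at least the total Shapley value of part $j$ in $S$. Taking expectations in \eqref{eq:core} gives
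\begin{equation}\label{eq:pde}
K_jF(i',q)+q\,\partial_qF(i',q)+D_j\,i\,\big(F(i',q)-F(i'-1,q)\big)\ \ge\ \frac{D_j\,i}\beta\big(F(i,q)-F(i-1,q)\big).
\end{equation}

\emph{Proof of \eqref{eq:grow}.} We may assume $F(1,q_{j-1})>0$. If $F(i,q_j)>kF(i,q_{j-1})$ for some $i\ge1$, then monotonicity gives $F(k,q_j)\ge kF(1,q_{j-1})$, and we are done. Otherwise, define
\[
G(i)=\int_{q_{j-1}}^{q_j}F(i,q)\,q^{-\ell-1}dq,\qquad\delta_i=G(i)-G(i-1).
\]
Since $(q_j/q_{j-1})^\ell=k$, the boundary term in the following integration by parts is at most zero:
\[
\int_{q_{j-1}}^{q_j}q\,\partial_qF(i,q)\,q^{-\ell-1}dq=\Big[F(i,q)\,q^{-\ell}\Big]_{q_{j-1}}^{q_j}+\ell\,G(i)\le\ell\,G(i).
\]
Integrate \eqref{eq:pde} against $q^{-\ell-1}$ and use $D_j=20\beta^2(K_j+\ell)$. This gives
\begin{equation}\label{eq:rec}
\delta_{i'}\ \ge\ \frac{\delta_i}\beta-\frac{G(i')}{20\beta^2\,i}\qquad(1\le i\le i'\le k).
\end{equation}

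Now let $i$ maximize $G(i)/\sqrt i$ over $\{1,\dots,k\}$. Then $G(i-1)\le G(i)\sqrt{1-1/i}$, so $\delta_i\ge G(i)/(2i)$. Suppose that $25\beta^2i\le k$. For $i<i'\le25\beta^2i$, the choice of $i$ gives $G(i')\le5\beta G(i)$, and so \eqref{eq:rec} gives $\delta_{i'}\ge G(i)/(4\beta i)$. Summing over $i'$,
\[
G(25\beta^2i)\ge G(i)\Big(1+\frac{25\beta^2-1}{4\beta}\Big)>5\beta\,G(i),
\]
a contradiction. Hence $i>k/(25\beta^2)$, and
\[
G(k)\ge G(i)\ge\sqrt i\,G(1)\ge\frac{\sqrt k}{5\beta}\,G(1).
\]
As $F$ is nondecreasing in $q$, this implies \eqref{eq:grow}.

\emph{Proof of \eqref{eq:next}.} In $T_{j+1}(1,q_j)$, each transaction of part $j$ is present with probability $q_j\ge1/k$. Part $j$ has at most $k^2$ slots, so some slot is empty with probability at most $k^2e^{-k}\le1/2$. Condition on no slot of part $j$ being empty, and keep one uniformly random present transaction in each. By symmetry within slots, the resulting subset is distributed as $T_j(k,q_j)$. Since $P$ is monotone and nonnegative, \eqref{eq:next} follows.
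\end{proof}

\subsection{Computing the Shapley Value Exactly}

Without stability, Shapley rebates are compatible with ratio $O(\sqrt n)$. We use \eqref{eq:pot} in reverse: we choose a monotone function that is easy to evaluate, and adjust the revenue so that this function is the potential.

\begin{theorem}\label{thm:exact}
Given $n$ and a bound $m$ on the number of searchers, one can draw a public sample of polynomial size that defines an auction with the following properties. With probability at least $1-2^{-n}$ over the sample, on all profiles of at most $m$ bids simultaneously, the auction is truthful, has ratio $54\lceil\sqrt n\rceil$, and runs in polynomial time. The Shapley values of its \game\ are nonnegative and can be computed exactly in polynomial time.
\end{theorem}
\begin{proof}
Let $\nu_0$ be the \game\ of Algorithm~\ref{alg:stable} and $P_0$ its potential. Stability implies that $\nu_0$ is monotone. Its values do not depend on the leader's bid, as long as that searcher remains the leader.

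Let $H_n=\sum_{j\le n}1/j$. Draw independent sets $R_1,\dots,R_N$, choosing each nonempty $R$ with probability $1/\big(H_n|R|\binom n{|R|}\big)$. Define
\[
\hat P(T)=\frac{H_n}N\sum_{j=1}^N\nu_0(T\cap R_j).
\]
This function is monotone and is computed by $N$ linear programs. By \eqref{eq:sum}, its mean is $P_0(T)$.

\emph{The sample.} Put $\gamma=c/(4nm)$ and $\eta=\gamma/(2n)$. Call the sample \emph{good} if $|\hat P(\T)-P_0(\T)|\le\eta g$ on every profile of at most $m$ bids, where $g$ is the second-highest bid. With fewer than two bids, both potentials vanish and we set $g=0$. Otherwise we may scale so that $g=1$.

There are at most $2^{nm}$ lists of bundles, ranked by bid. For a fixed list, each term $H_n\nu_0(R)$ lies in $[0,n^2]$ and is $n^2$-Lipschitz in the followers' bids in the maximum norm. So it suffices to have error at most $\eta/2$ when these bids lie on a grid of mesh $\eta/(4n^2)$. By Hoeffding's inequality, this fails at a given grid point with probability at most $2\exp(-N\eta^2/(2n^4))$. By a union bound, $N=O\big(n^4\eta^{-2}m\,(n+\log(n/\eta))\big)$ makes the sample good with probability at least $1-2^{-n}$. Fix a good sample.

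\emph{The auction.} Run Algorithm~\ref{alg:stable} with two changes. Use $f(B)=2\gamma(n-|B|)$, and add
\[
\varepsilon=\sum_{t\in\T}\big(\hat P(\T)-\hat P(\T\setminus t)\big)-cW
\]
to the leader's expected payment. Apply goodness to the profile and to the subprofiles of the sets $\T\setminus t$. With \eqref{eq:pot} for $P_0$, this gives $|\varepsilon|\le2n\eta g=\gamma g$.

The correction $\varepsilon$ does not depend on the leader's bid. Since $\gamma\le c/n$, the bounds \eqref{eq:below} and \eqref{eq:above} show that payments remain nonnegative and nondecreasing in the bid. The integral in $J$ changes by at most $\gamma$, while strictly enlarging a bundle lowers $f$ by at least $2\gamma$. So Lemma~\ref{lem:curve} still applies.

Each $x_i$ rises by at most $2\gamma n\le1/(40m)$. So \eqref{eq:load} holds with $9/40$, and the lottery of Step 3 still works. The leader wins with probability at least $c-\gamma\ge3c/4$, and the revenue is at least $cW-\gamma g\ge3cW/4$. The ratio is therefore at most $8/(3c)\le54\rho$.

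On the subprofile of $T$, the revenue is exactly $\sum_{t\in T}\big(\hat P(T)-\hat P(T\setminus t)\big)$. So $\hat P$ is the potential of the new \game, and $\varphi_t(\T)=\hat P(\T)-\hat P(\T\setminus t)\ge0$.
\end{proof}

The sample is part of this auction, so the auction may treat otherwise identical transactions slightly differently. The next construction uses no sample.

\subsection{Bundles of Bounded Size}

Put $\Lambda=4d^3$, and call $w_i=b_i/\Lambda^{|B_i|}$ the \emph{weight} of searcher $i$. Algorithm~\ref{alg:greedy} is a greedy rule in which the searcher who sets a price also blocks later searchers.

\begin{algorithm}[h]
\caption{Candidates and thresholds}\label{alg:greedy}
\begin{algorithmic}[1]
\STATE $U\leftarrow\emptyset$
\FOR{each searcher $j$, by decreasing weight, with ties broken by a fixed order}
\IF{$B_j$ meets $U$}
\STATE Discard $j$.
\ELSIF{$B_j$ meets the bundle of no candidate}
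\STATE Make $j$ a \emph{candidate}, with threshold $\tau_j=0$.
\ELSE
\STATE Make $j$ a \emph{runner-up} and add $B_j$ to $U$.
\STATE \emph{Close} each candidate $i$ whose bundle meets $B_j$: set $\tau_i=w_j$ and add $B_i$ to $U$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

For $\tau>0$, let $u(\tau)$ be the number of candidates with $\tau_i\ge\tau$. A \emph{$\tau$-conflict} is a set $B_i\cup B_j$ with $i\ne j$, $B_i\cap B_j\ne\emptyset$ and $w_i,w_j\ge\tau$. Let $\lambda(T,\tau)$ be the largest fractional packing of $\tau$-conflicts contained in $T$, where each transaction has capacity one. We use one of two revenue densities:
\[
\text{(a)}\quad\psi(\tau)=\lambda(\T,\tau),\qquad\qquad\text{(b)}\quad\psi(\tau)=\sum_{t\in\T}\big(\lambda(\T,\tau)-\lambda(\T\setminus t,\tau)\big).
\]
For each candidate, put
\[
\kappa_i=\frac1{\tau_i}\int_0^{\tau_i}\frac{\psi(\tau)}{4d^2u(\tau)}\,d\tau,
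\]
with $\kappa_i=1$ if $\tau_i=0$. Draw $\xi_i$ uniformly from $[0,1]$. Candidate $i$ wins if $\xi_i\le\kappa_i\Lambda^{-|B_i|}$, and then pays $\Lambda^{|B_i|}\tau_i$. Nobody else wins or pays.

\begin{theorem}\label{thm:bounded}
For bundles of size at most $d$, both auctions run in polynomial time, are truthful for every outcome of the $\xi_i$, and have ratio $2d\,(4d^3)^{d+1}$. Auction (a) has stable rebates computable in polynomial time. The Shapley rebates of auction (b) are nonnegative, $2d$-stable, and exactly computable in polynomial time.
\end{theorem}
\begin{proof}
Call candidates and runners-up \emph{accepted}. Candidates have disjoint bundles, and a candidate's bundle is disjoint from $U$ until it is closed. So each candidate is closed at most once, and each runner-up closes between $1$ and $d$ candidates.

\emph{The probabilities.} Stop the algorithm after the searchers of weight at least $\tau$. At this point $|U|\le2d\,u(\tau)$. Every processed searcher whose bundle avoids $U$ is a candidate, so $U$ meets every $\tau$-conflict. Pairing each runner-up with one candidate that it closed gives at least $u(\tau)/d$ disjoint $\tau$-conflicts. Hence
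\[
u(\tau)/d\le\lambda(\T,\tau)\le2d\,u(\tau).
\]
Let $y(\tau)$ be an optimal dual solution for $\lambda(\T,\tau)$. Restricting it to subsets gives
\begin{equation}\label{eq:dual}
\lambda(S,\tau)\le\sum_{t\in S}y_t(\tau),\qquad\lambda(\T,\tau)-\lambda(\T\setminus t,\tau)\ge y_t(\tau).
\end{equation}
Removing $t$ loses at most the weight of an optimal packing through $t$, and a conflict has at most $2d$ transactions. So density (b) lies between $\lambda(\T,\tau)$ and $2d\,\lambda(\T,\tau)$. In both cases $u/d\le\psi\le4d^2u$, and hence $1/\Lambda\le\kappa_i\le1$.

\emph{Truthfulness.} Run the algorithm without $i$, and let $j^*$ be the first accepted searcher whose bundle meets $B_i$. With $i$ present, $i$ is a candidate exactly when it precedes $j^*$ or there is no such searcher. Suppose that this is the case. Any searcher before $j^*$ whose bundle meets $B_i$ is discarded in both runs, so the other searchers are treated identically until $j^*$ arrives. Then $j^*$ closes $i$. Thus $\tau_i=w_{j^*}$, or $\tau_i=0$ if $j^*$ does not exist.

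It follows that, as long as $i$ is a candidate, the candidates and all thresholds do not depend on $b_i$. For $\tau\le\tau_i\le w_i$, neither do the $\tau$-conflicts. So $\kappa_i$ does not depend on $b_i$. For a fixed bundle and a fixed $\xi_i$, the searcher either cannot win or faces the posted price $\Lambda^{|B_i|}\tau_i$. Enlarging the bundle cannot lower this price. It also cannot raise $\kappa_i\Lambda^{-|B_i|}$, because $\kappa_i\in[1/\Lambda,1]$. So no misreport helps.

\emph{Welfare.} Assign to each candidate its own transactions and those of the runner-up that closed it, at most $2d$ in all. Every bundle meets the bundle of an accepted searcher that is not later in the order. So it contains a transaction assigned to a candidate of at least the same weight. The bundles of an optimal allocation are disjoint, so their total weight is at most $2d\sum_iw_i$, where the sum is over candidates. Hence $\OPT\le2d\Lambda^d\sum_iw_i$. The expected welfare is $\sum_i\kappa_iw_i\ge\sum_iw_i/\Lambda$.

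\emph{Rebates.} The expected revenue is $\sum_i\kappa_i\tau_i=\frac1{4d^2}\int_0^\infty\psi(\tau)\,d\tau$. Define
\[
Q(T)=\frac1{4d^2}\int_0^\infty\lambda(T,\tau)\,d\tau,\qquad r_t=\frac1{4d^2}\int_0^\infty y_t(\tau)\,d\tau.
\]
All integrands change only at the $m$ weights, so these quantities and the $\kappa_i$ are computable in polynomial time.

In auction (a), $\nu=Q$, and the rebates $r$ are stable by \eqref{eq:dual}. In auction (b), $\nu(T)=\sum_{t\in T}(Q(T)-Q(T\setminus t))\le2d\,Q(T)$. So $Q$ is the potential, and $\varphi_t(\T)=Q(\T)-Q(\T\setminus t)\ge r_t\ge0$. Finally,
\[
\sum_{t\in S}\varphi_t(\T)\ge\sum_{t\in S}r_t\ge Q(S)\ge\nu(S)/(2d).\qedhere
\]
\end{proof}

\section{Conclusion}

We treated the \game\ as an object that the matchmaker designs. For single-minded searchers and randomized truthful auctions, stable rebates cost a factor $\Theta(\sqrt n)$ in welfare, and a constant factor when bundles are bounded. Exact, nonnegative Shapley rebates are available in polynomial time within the same bounds, using a public sample when bundles are unbounded. Requiring the Shapley value to be stable rules out every ratio polynomial in $n$ when the number of searchers is unrestricted.

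\noindent\textbf{Future Work.} We do not know whether $n^{\Theta(\log n)}$ is the true cost of a stable Shapley value. The dependence on $d$ in Theorem~\ref{thm:bounded} is far from the linear lower bound of Theorem~\ref{thm:plane}. It is also open whether deterministic auctions can match our upper bounds, and whether the sample in Theorem~\ref{thm:exact} can be removed.

\end{document}
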